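# GAUSSIAN MARKOV DISTRIBUTIONS OVER INFINITE GRAPHS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

Speed and Kiiveri proved that on a finite graph exactly one covariance matrix agrees with a given positive definite matrix on the vertices and edges and has prescribed inverse entries elsewhere. We determine the countable graphs of bounded degree on which this remains true for bounded, boundedly invertible operators, when all nonzero prescribed inverse entries lie within the graph. The criterion is a trapping property of reversible random walks, which for transitive graphs is recurrence. Thus the theorem holds on $\mathbb Z^2$, with no stationarity or triangulation, and fails on $\mathbb Z^3$. On every graph of uniformly subexponential growth a solution exists if the covariance operator may be unbounded. For quadratic growth we obtain a bound on the solution which is independent of the number of vertices and has an exponent of the correct order.

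**1. Introduction.** Let $L$ and $M$ be positive definite matrices indexed by the vertices of a finite graph. Theorem 1 of Speed and Kiiveri (1986), which builds on Dempster (1972), gives a unique positive definite $K$ agreeing with $L$ on the diagonal and the edges, with $K^{-1}$ agreeing with $M$ elsewhere. For $M=I$ this is the Gaussian Markov distribution with given clique marginals. Later work on finite graphs has admitted singular $L$ [Blekherman and Sinn (2019), Bernstein et al. (2024)] and improved the algorithms [Højsgaard and Lauritzen (2024)]. Our concern is with the assumption that the graph is finite.

Two kinds of infinite problem have been studied. For band patterns, which are triangulated, there are explicit solutions; see Gohberg, Kaashoek and Woerdeman (1989), and Waghmare and Panaretos (2022) for a continuous index. For stationary data on $\mathbb Z^d$ there are only finitely many unknowns. The solution then has a bounded spectral density if $d\le2$, but need not if $d\ge3$ [Woods (1976), Künsch (1981), Lang and McClellan (1982), Ringh, Karlsson and Lindquist (2016)]. These stationary results are the closest to ours. We know of no corresponding theorem for general data on infinite nontriangulated graphs. There the $I$-divergence is typically infinite, and no symmetry allows it to be replaced by an average per vertex.

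Section 2 introduces trapping graphs. Section 3 states that, among graphs of bounded degree, these are exactly the ones on which the finite theorem holds for operators. The proofs are in Section 4, where we also show that on a trapping graph the output of the cyclic algorithms on finite regions approaches the solution geometrically. Section 5 treats graphs of quadratic growth.

**2. Markov fields and trapping graphs.** Throughout, $\mathbf G$ is a simple graph on a finite or countable set $C$, with degrees at most $\Delta$, where $\Delta\ge2$. It need not be connected. Its distance is $d$ and its closed balls are $B(o,r)$. The symbol $\sum_{\alpha\sim\beta}$ denotes a sum over its edges, each taken once.

Matrices are real and indexed by $C$, and $\circ$ is the entrywise product. Inequalities between symmetric matrices refer to quadratic forms on finitely supported vectors. We write $\mathscr P$ for the symmetric matrices which are bounded operators on $\ell^2(C)$ and are $\ge aI$ for some $a>0$. For finite $C$ these are the positive definite matrices.

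A symmetric matrix is *local* if its entries are bounded and vanish at distinct nonadjacent vertices. If $N$ is local with row sums $r(\gamma)$, and $f\in\ell^2$, then

$$f^TNf=\sum_\gamma r(\gamma)f(\gamma)^2-\sum_{\alpha\sim\beta}N(\alpha,\beta)\{f(\alpha)-f(\beta)\}^2.\tag{1}$$

A *Markov pair* $(K,T)$ consists of a symmetric $K\ge0$ with bounded entries and a local $T$ with $TK=I$. Here $K$ need not be a bounded operator.

PROPOSITION 1. *Let $(K,T)$ be a Markov pair and $\mathbf X$ a centred Gaussian field with covariance $K$.*

(i) *We have $T\ge0$ and $K\ge\|T\|^{-1}I$, and $K$ determines $T$. For finitely supported $x$,*

$$x(\gamma)^2\le K(\gamma,\gamma)\,x^TTx.\tag{2}$$

(ii) *The field has the local Markov property for the graph of nonzero entries of $T$. If $K\in\mathscr P$, it has the global Markov property.*

PROOF. The field $\xi=T\mathbf X$ satisfies $\mathbb E\xi\mathbf X^T=I$ and $\mathbb E\xi\xi^T=T$. Hence $T\ge0$ and $(x^Ty)^2\le(x^TTx)(y^TKy)$. This gives (2) and the lower bound on $K$. By that bound no nonzero finitely supported vector is annihilated by $K$, so $T$ is determined.

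Since $\xi_\gamma$ is independent of $(X_\beta:\beta\ne\gamma)$, the local property holds. Suppose $K\in\mathscr P$, so that $T=K^{-1}$. Let $U,V,W$ partition $C$ with $T_{U,V}=0$. The covariance of $\mathbf X_{U\cup V}$ given $\mathbf X_W$ is the Schur complement $(T_{U\cup V})^{-1}$, which is block diagonal. Any two sets separated by $W$ extend to such a partition. □

We turn to the graph. It has *subexponential growth* if

$$\sigma(\varepsilon)=\sup_o\sum_\gamma e^{-\varepsilon d(o,\gamma)}<\infty\qquad\text{for every }\varepsilon>0.$$

Note that this condition is uniform in the centre $o$. Call $g\ge0$ *$\varepsilon$-slow* if $g(\alpha)\le e^\varepsilon g(\beta)$ for all adjacent $\alpha,\beta$. An example is $e^{-\varepsilon d(o,\cdot)}$. For $\varepsilon\le1$ such a function satisfies $\{g(\alpha)-g(\beta)\}^2\le2\varepsilon^2g(\alpha)g(\beta)$ on edges. Therefore, for any numbers $t_\gamma\ge0$,

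$$\sum_{\alpha\sim\beta}(t_\alpha t_\beta)^{1/2}\{g(\alpha)-g(\beta)\}^2\le\varepsilon^2\Delta\sum_\gamma t_\gamma g(\gamma)^2.\tag{3}$$

Put $\mathscr E(f)=\sum_{\alpha\sim\beta}\{f(\alpha)-f(\beta)\}^2$. Let $\operatorname{cap}(\gamma,n)$ be its minimum over $f$ supported in $B(\gamma,n)$ with $f(\gamma)=1$; we may take $0\le f\le1$. The graph is *recurrent* if $\operatorname{cap}(\gamma,n)\to0$ for each $\gamma$, and *uniformly recurrent* if this convergence is uniform in $\gamma$. It is *uniformly transient* if these capacities have a positive infimum.

For $h\ge0$ and $s>0$ define

$$Q_{h,s}(f)=\sum_{\alpha\sim\beta}h(\alpha)h(\beta)\{f(\alpha)-f(\beta)\}^2+s\sum_\gamma h(\gamma)^2f(\gamma)^2,$$

$$\chi(s)=\sup_h\ \inf\{Q_{h,s}(f):h(\gamma)f(\gamma)=1\text{ for some }\gamma\}.\tag{4}$$

The supremum is over nonzero, finitely supported $h\ge0$. The infimum is unchanged if $h$ is multiplied by a positive constant. We call $\mathbf G$ *trapping* if $\chi(s)\to0$ as $s\downarrow0$. Passing to a subgraph cannot increase $\chi$.

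To explain the name, let a particle on the support of $h$ jump from $\alpha$ to a neighbour $\beta$ at rate $h(\beta)/h(\alpha)$ and die at rate $s$. The reciprocal of the infimum in (4) is the largest, over starting vertices, of the expected time spent at the starting vertex. Trapping means that this time tends to infinity as $s\downarrow0$, uniformly in $h$.

The property will be used through the next lemma, which turns a bound on variances into a spectral gap.

LEMMA 1. *Let $T$ be local with entries bounded by $\tau$ in absolute value. Suppose that $x(\gamma)^2\le b\,x^TTx$ for all $\gamma$ and all finitely supported $x$. If $b\tau\chi(s)<1$, then $T\ge s\tau I$.*

PROOF. Let $\lambda>0$ be the least eigenvalue of a finite principal submatrix of $T$, and $\varphi$ an eigenvector for it, extended by zero. The matrix $T\circ\varphi\varphi^T$ has row sums $\lambda\varphi(\gamma)^2$. By (1),

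$$(f\varphi)^TT(f\varphi)\le\lambda\sum_\gamma\varphi(\gamma)^2f(\gamma)^2+\sum_{\alpha\sim\beta}|T(\alpha,\beta)\varphi(\alpha)\varphi(\beta)|\{f(\alpha)-f(\beta)\}^2.\tag{5}$$

Take $h=|\varphi|$. The right side is at most $\max(\lambda/s,\tau)Q_{h,s}(f)$. If $h(\gamma)f(\gamma)=1$ for some $\gamma$, the left side is at least $1/b$. Thus $1\le b\max(\lambda/s,\tau)\chi(s)$, which forces $\lambda>s\tau$. □

PROPOSITION 2. (i) *A trapping graph has subexponential growth, with $\sigma(\varepsilon)$ bounded in terms of $\varepsilon$, $\Delta$ and the function $\chi$.*

(ii) *A uniformly recurrent graph is trapping.*

(iii) *A uniformly transient graph is not trapping.*

PROOF. (i) We use the familiar relation between the growth of a tree and flows of finite energy [compare Lyons (1990)]. Fix $\varepsilon>0$. Choose $s$ with $\chi(s)<\{2(1+1/\varepsilon)\}^{-2}$, and then $n$ with $e^{-2\varepsilon n}\le s$. It suffices to show that every sphere of radius $m$ has at most $\Delta^ne^{4\varepsilon m}$ vertices.

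Suppose the sphere about $o$ has more. Take a tree of shortest paths from $o$ spanning $B(o,m)$. Let $l(\gamma)$ count the descendants of $\gamma$ in the sphere, a vertex being its own descendant. Choose $z$ to maximise

$$l(z)\exp[-4\varepsilon\{m-d(o,z)\}].$$

The maximum exceeds $\Delta^n$, whereas $l(z)\le\Delta^{m-d(o,z)}$. Hence $m-d(o,z)>n$. Let $z=Z_0,Z_1,\ldots,Z_n$ begin the path to a uniformly chosen descendant of $z$ in the sphere. Then $d(z,Z_j)=j$. By maximality, each possible value $\gamma$ of $Z_j$ has probability $l(\gamma)/l(z)\le e^{-4\varepsilon j}$.

Set $h=e^{-\varepsilon d(z,\cdot)}$ on $B(z,n)$ and $h=0$ elsewhere. Take any $f$ and write $Q=Q_{h,s}(f)$. For $j\le n$, an edge between distances $j-1$ and $j$ from $z$ has weight at least $e^{-2\varepsilon j}$. Consequently

$$\mathbb E\{f(Z_j)-f(Z_{j-1})\}^2\le e^{-2\varepsilon j}Q,\qquad \mathbb Ef(Z_n)^2\le e^{-2\varepsilon n}Q/s\le Q.$$

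Adding square roots gives $|f(z)|\le(1+1/\varepsilon)Q^{1/2}$. If $d(z,\gamma)=k\le n$, a shortest path gives

$$h(\gamma)|f(\gamma)-f(z)|\le e^{-\varepsilon k}\sum_{j=1}^ke^{\varepsilon j}Q^{1/2}\le(1+1/\varepsilon)Q^{1/2}.$$

So $h|f|\le2(1+1/\varepsilon)Q^{1/2}$ everywhere, contrary to the choice of $s$.

(ii) Scale $h$ to have maximum $1$, attained at $\gamma$, and let $f$ attain $\operatorname{cap}(\gamma,n)$. This gives $\chi(s)\le\sup_\gamma\operatorname{cap}(\gamma,n)+s\Delta^{n+1}$. Let $s\downarrow0$ and then $n\to\infty$.

(iii) On a uniformly transient graph the Laplacian, whose quadratic form is $\mathscr E$, satisfies the first two hypotheses of Lemma 1. If the graph were trapping, we would have $\mathscr E(g)\ge\lambda\|g\|^2$ on $\ell^2$ for some $\lambda>0$. But $g=e^{-\varepsilon d(o,\cdot)}$ would lie in $\ell^2$ by (i), and (3) gives $\mathscr E(g)\le\varepsilon^2\Delta\|g\|^2$. This is a contradiction for small $\varepsilon$. □

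EXAMPLE 1. Every finite graph is uniformly recurrent, hence trapping. A connected graph with finitely many vertex orbits under its automorphisms is either uniformly recurrent or uniformly transient. It is therefore trapping exactly when it is recurrent. In particular $\mathbb Z^d$ is trapping exactly when $d\le2$. Any graph on a subset of $\mathbb Z^2$ with edges of bounded length is trapping, being a subgraph of a recurrent transitive graph.

**3. Fields with prescribed marginals.** Let $\mathbf C$ be a spanning subgraph of $\mathbf G$, and let $M\in\mathscr P$ be local. Thus $\mathbf G$ contains both the edges on which covariances are given and those on which a nonzero inverse entry is given. The equations to be solved are

$$K(\alpha,\beta)=L(\alpha,\beta)\quad\text{if }\alpha=\beta\text{ or }\{\alpha,\beta\}\in E(\mathbf C),\tag{6}$$

$$K^{-1}(\alpha,\beta)=M(\alpha,\beta)\quad\text{for all other pairs}.\tag{7}$$

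Covariance selection is the case $\mathbf C=\mathbf G$, $M=I$.

THEOREM 1. *For a finite or countable graph $\mathbf G$ of bounded degree the following are equivalent.*

(a) *$\mathbf G$ is trapping.*

(b) *For every spanning subgraph $\mathbf C$, every $L\in\mathscr P$ and every local $M\in\mathscr P$, some $K\in\mathscr P$ satisfies (6) and (7).*

(c) *For all such data exactly one $K\in\mathscr P$ satisfies (6) and (7).*

(d) *$\mathbf G$ has subexponential growth, and for every $L\in\mathscr P$ some $K\in\mathscr P$ satisfies (6) and (7) with $\mathbf C=\mathbf G$, $M=I$.*

When $\mathbf G$ is finite and complete, (c) is the theorem of Speed and Kiiveri. We use their theorem in the proof.

More can be said if unbounded covariance operators are admitted. By a *solution* we mean a Markov pair $(K,T)$ satisfying (6) and (7), with $T$ in place of $K^{-1}$. Any $K$ as in Theorem 1 gives a solution $(K,K^{-1})$. Of the symmetric matrix $L$ we now require only that

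$$L\ge aI,\qquad L(\gamma,\gamma)\le b\quad(\gamma\in C),\tag{8}$$

where $a>0$. Let $\mu=\sup_{\alpha\ne\beta}|M(\alpha,\beta)|$.

THEOREM 2. *Let $\mathbf G$ have bounded degree and subexponential growth. Let $L$ satisfy (8), and let $M\in\mathscr P$ be local.*

(i) *A solution exists.*

(ii) *It is unique if $\mathbf G$ is recurrent, or if some solution has $K\in\mathscr P$.*

(iii) *If $\mathbf G$ is trapping, the solution is unique and*

$$c^{-1}I\le K\le cI,\qquad |K(\alpha,\beta)|\le c\,e^{-d(\alpha,\beta)/c},$$

*where $c$ depends only on $a$, $b$, $\mu$, $\Delta$ and $\chi$.*

With Proposition 1, part (i) gives a locally Markov Gaussian field with the clique marginals of $L$ on every lattice $\mathbb Z^d$. In the trapping case the field is globally Markov.

Both theorems are proved in Section 4. The starting point is a lower bound for the conditional variances $1/T(\gamma,\gamma)$. For finite covariance selection, the identity $\operatorname{tr}(TL)=|C|$ bounds the average of the $T(\gamma,\gamma)$. We localise this identity with slowly varying weights, a device familiar from Combes and Thomas (1973). Put

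$$\varepsilon_0=\{a/(2b\Delta)\}^{1/2},\qquad\theta=2(1+2\Delta b\mu)/a.$$

LEMMA 2. *Let $(K,T)$ be a solution for data satisfying (8), and write $t_\gamma=T(\gamma,\gamma)$. For every $\varepsilon_0$-slow $g\in\ell^2$,*

$$\sum_\gamma t_\gamma g(\gamma)^2\le\theta\sum_\gamma g(\gamma)^2.\tag{9}$$

*In particular the entries of $T$ are bounded in absolute value by $\tau=\theta\sigma(2\varepsilon_0)$.*

PROOF. Let $N=T\circ L$. Schur's product theorem gives $N\ge a\operatorname{diag}(t_\gamma)$. Also $|N(\alpha,\beta)|\le b(t_\alpha t_\beta)^{1/2}$. Since $TK=I$, the sum of row $\alpha$ of $N$ is

$$1+\sum_\beta T(\alpha,\beta)\{L(\alpha,\beta)-K(\alpha,\beta)\}.$$

Only edges of $\mathbf G$ outside $\mathbf C$ contribute to this sum, and on them $T=M$. The row sum is therefore at most $1+2\Delta b\mu$. By (1) and (3),

$$a\sum t_\gamma g(\gamma)^2\le(1+2\Delta b\mu)\sum g(\gamma)^2+b\varepsilon_0^2\Delta\sum t_\gamma g(\gamma)^2.$$

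All the sums are finite and $b\varepsilon_0^2\Delta=a/2$, which proves (9). Taking $g=e^{-\varepsilon_0d(o,\cdot)}$ gives $t_o\le\tau$, and $T\ge0$ bounds the other entries. □

**4. Construction and uniqueness.**

*4.1. Finite sections.* For finite $U\subset C$, let $(K^U,T^U)$ solve the problem with data $L_U,M_U$ on the subgraph of $\mathbf C$ induced by $U$. It exists by Theorem 1 of Speed and Kiiveri (1986), and their second cyclic algorithm computes it.

PROOF OF THEOREM 2(i). The entries of $K^U$ are bounded by $b$. Passing to an induced subgraph does not increase $\sigma$, so by Lemma 2 the entries of $T^U$ are bounded by $\tau$. Let $U$ increase to $C$ along a sequence on which all entries converge, with limits $K$ and $T$. Positivity of $K$ and the prescribed entries pass to the limit. So does $T^UK^U=I$, since each entry of this product involves a fixed set of at most $\Delta+1$ terms. □

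*4.2. Comparison of two solutions.* In the next two lemmas $\mathbf G$ has subexponential growth. The decay estimate in the first is of the kind given by Demko, Moss and Smith (1984).

LEMMA 3. *If $(K,T)$ is a Markov pair with $\lambda I\le T\le\Lambda I$ and $\lambda>0$, then $K=T^{-1}\in\mathscr P$ and*

$$|K(\alpha,\beta)|\le\lambda^{-1}\exp\{-(\lambda/\Lambda)d(\alpha,\beta)\}.\tag{10}$$

PROOF. The operator inverse of $T$ is $R=\Lambda^{-1}\sum_{k\ge0}(I-T/\Lambda)^k$. Terms with $k<d(\alpha,\beta)$ vanish at $(\alpha,\beta)$, so $R$ satisfies (10). Its rows are then absolutely summable. As $K$ has bounded entries, we may write $K=(RT)K=R(TK)=R$. □

LEMMA 4. *Let $(K,T)$ be as in Lemma 3, and let $(K',T')$ be any Markov pair with $T'\le\Lambda I$. Put $D=T'-T$. There is $\varepsilon>0$, depending only on $\lambda$, $\Lambda$ and $\sigma$, such that for every $o$ and $g=e^{-\varepsilon d(o,\cdot)}$,*

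$$\sum_{\alpha,\beta}g(\alpha)^2D(\alpha,\beta)^2\le2\Lambda^2\sum_{\alpha,\beta}g(\alpha)^2D(\alpha,\beta)\{K(\alpha,\beta)-K'(\alpha,\beta)\}.\tag{11}$$

PROOF. We may restrict attention to the component of $o$. Let $J(\alpha,\beta)=g(\alpha)K(\alpha,\beta)/g(\beta)$. By (10), the absolute row and column sums of $J-K$ are at most

$$\lambda^{-1}\sup_\alpha\sum_\beta e^{-(\lambda/\Lambda)d(\alpha,\beta)}\{e^{\varepsilon d(\alpha,\beta)}-1\}.$$

By subexponential growth this is $O(\varepsilon)$. Choose $\varepsilon$ so that $\|J-K\|\le1/(2\Lambda)$. Since $K\ge\Lambda^{-1}I$, we have $y^TJy\ge\|y\|^2/(2\Lambda)$ on $\ell^2$.

Let $\mathbf X'$ be a centred Gaussian field with covariance $K'$, and take $y(\alpha)=g(\alpha)(D\mathbf X')_\alpha$. Then $\mathbb E\|y\|^2$ is finite. Since $K'\ge\Lambda^{-1}I$, it is at least $\Lambda^{-1}$ times the left side of (11). On the other hand,

$$\mathbb E\,y^TJy=\sum_\alpha g(\alpha)^2(KDK'D)(\alpha,\alpha).$$

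All sums converge absolutely by (10). Finally $KDK'=K(T'K')-(KT)K'=K-K'$, and (11) follows. □

PROOF OF THEOREM 2(ii). Two solutions of the same problem satisfy

$$(K-K')\circ(T-T')=0.\tag{12}$$

If $K\in\mathscr P$, Lemma 4 applies and the right side of (11) vanishes. As $o$ is arbitrary, $T'=T$. Lemma 3 then gives $K'=K$.

For recurrent $\mathbf G$ we adapt the rotation argument of Mermin and Wagner (1966). Let $\mathbf X,\mathbf X'$ be independent centred Gaussian fields with covariances $K,K'$. Put $\xi=T\mathbf X$ and $\xi'=T'\mathbf X'$. For finitely supported $f$ let

$$Y=\sum_\gamma f(\gamma)(X_\gamma\xi'_\gamma-\xi_\gamma X'_\gamma).$$

Then $\mathbb EY^2=f^TNf-2\|f\|^2$, where $N=K\circ T'+K'\circ T$. By (12), $N=K\circ T+K'\circ T'$, a local matrix with row sums $2$. So (1) bounds $\mathbb EY^2$ by a constant times $\mathscr E(f)$. Also

$$\mathbb E(YX_\alpha X'_\beta)=f(\beta)K(\alpha,\beta)-f(\alpha)K'(\alpha,\beta).$$

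By recurrence there are functions $f$ with $\mathscr E(f)\to0$ and $f(\alpha),f(\beta)\to1$. Indeed, if $\alpha,\beta$ lie in one component then $\{f(\alpha)-f(\beta)\}^2\le d(\alpha,\beta)\mathscr E(f)$, and otherwise we add functions on the two components. The Cauchy–Schwarz inequality now gives $K(\alpha,\beta)=K'(\alpha,\beta)$. By Proposition 1, $T=T'$. □

PROOF OF THEOREM 2(iii). Take any solution. By Lemma 2, $T\le(\Delta+1)\tau I$. By Proposition 2(i), $\tau$ is bounded in terms of the stated quantities. Choose $s$ with $b\tau\chi(s)<1$. Then (2) and Lemma 1 give $T\ge s\tau I$. Lemma 3 gives the estimates, and part (ii) gives uniqueness. □

EXAMPLE 2. Uniqueness can fail when neither condition in (ii) holds. Let $\mathbf C=\mathbf G$ be two disjoint copies of $\mathbb Z^3$, and let $T$ be the Laplacian. To its Green function add the covariance of a field which is constant on each copy, has variance $1$, and has correlation $\rho$ between the copies. All $\rho\in[-1,1]$ give solutions of the same problem with $M=I$.

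*4.3. Necessity of trapping.* One family of problems detects the trapping property. Let $A$ be the adjacency matrix of $\mathbf G$. The *test problem* at level $b>0$ has $\mathbf C$ without edges, $L=bI$ and $M=(\Delta+1)I-A$. It is a form of the spherical model of Berlin and Kac (1952), with one constraint at each vertex.

LEMMA 5. *If for every $b>0$ the test problem has a solution with $K\in\mathscr P$, then $\mathbf G$ is trapping.*

PROOF. Fix $b$, and choose $s>0$ with $T=K^{-1}\ge2sI$. The off-diagonal entries of $T-sI$ are nonpositive. The series used in Lemma 3 therefore shows that its inverse has nonnegative entries and a positive diagonal. Applying this inverse to a strictly positive vector in $\ell^2$ gives $\psi>0$ with $T\psi\ge s\psi$ coordinatewise. For finitely supported $f$, formula (1) applied to $T\circ\psi\psi^T$ yields the ground state inequality

$$(f\psi)^TT(f\psi)\ge Q_{\psi,s}(f).$$

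Given $h$ as in (4), scale it so that $h\le\psi$, with equality at some $\gamma$. For finitely supported $x$ with $x(\gamma)=1$, put $f=x/\psi$. Then $h(\gamma)f(\gamma)=1$ and

$$Q_{h,s}(f)\le Q_{\psi,s}(f)\le x^TTx.$$

The infimum of $x^TTx$ over such $x$ is $1/K(\gamma,\gamma)=1/b$. Hence $\chi(s)\le1/b$. Since $b$ is arbitrary and $\chi$ is nondecreasing, the result follows. □

LEMMA 6. *Let $\mathbf G$ have subexponential growth and let $(K,T)$ be a Markov pair. Some $L'\in\mathscr P$ agrees with $K$ on the diagonal and the edges of $\mathbf G$.*

PROOF. Let $u_\alpha$ be $e^{-\varepsilon d(\alpha,\cdot)}$ normalised in $\ell^2$, and put $S(\alpha,\beta)=u_\alpha^Tu_\beta$. Then $S\ge0$, its diagonal entries are $1$, and its row sums are at most $\sigma(\varepsilon)^2$. For adjacent vertices $u_\beta\ge e^{-2\varepsilon}u_\alpha$, so $1-2\varepsilon\le S(\alpha,\beta)\le1$.

Thus $K\circ S$ is a bounded operator. By Proposition 1 and Schur's theorem, $K\circ S\ge\|T\|^{-1}I$. Restore its entries on the edges to those of $K$. The change has norm at most $2\varepsilon\Delta\sup_\gamma K(\gamma,\gamma)$, so for small $\varepsilon$ the result lies in $\mathscr P$. □

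PROOF OF THEOREM 1. By Proposition 2(i) and Theorem 2, (a) implies (c) and (d). Clearly (c) implies (b), and (b) implies (a) by Lemma 5.

Assume (d). By Theorem 2(i), the test problem at any level has a solution $(K,T)$. Take $L'$ from Lemma 6. Since $T$ is local, $(K,T)$ also solves the problem with $\mathbf C=\mathbf G$ and data $L'$, $I$. By (d) that problem has a solution in $\mathscr P$, and by Theorem 2(ii) it has no other. So $K\in\mathscr P$, and Lemma 5 gives (a). □

*4.4. Approximation and stability.* Lemma 4 also controls the error made by solving only a finite section.

PROPOSITION 3. *Let $\mathbf G$ be trapping, let $L$ satisfy (8), and let $M\in\mathscr P$ be local. The solution $(K,T)$ has the following properties, with $c$ depending only on $a,b,\mu,\Delta,\chi$.*

(i) *If $U$ is finite and contains $B(o,n)$, then $|T^U(o,\beta)-T(o,\beta)|\le ce^{-n/c}$ for all $\beta\in U$.*

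(ii) *Suppose $L'$ satisfies (8) and differs from $L$ by at most $\eta$ in each entry appearing in (6). Then the solution $(K',T')$ for $L'$ and $M$ satisfies $\|K-K'\|+\|T-T'\|\le c\eta$.*

PROOF. (i) Apply (11) with $K'=K^U\oplus bI$ and $T'=T^U\oplus b^{-1}I$. Terms on the right with $\alpha,\beta\in U$ vanish, as in (12). Every remaining nonzero term has $d(o,\alpha)\ge n$. The right side is therefore at most a constant times

$$\sum_{d(o,\alpha)\ge n}e^{-2\varepsilon d(o,\alpha)}\le\sigma(\varepsilon)e^{-\varepsilon n}.$$

Keep the terms with $\alpha=o$ on the left.

(ii) Now $D=T'-T$ is supported on the pairs in (6). By (11) and the Cauchy–Schwarz inequality,

$$|D(o,\beta)|\le2\Lambda^2\{(\Delta+1)\sigma(2\varepsilon)\}^{1/2}\eta$$

for all $o$ and $\beta$. This bounds $\|D\|$ because $D$ is local. It remains to use $K-K'=KDK'$ and Theorem 2(iii). □

**5. Some comments on two dimensions.** The plane is the borderline case among lattices, and the solution there can be very large. Using all of (9), rather than only its consequence $t_\gamma\le\tau$, determines how large. The result applies to finite graphs as well, with a constant independent of $|C|$.

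THEOREM 3. *Suppose that $|B(o,r)|\le vr^2$ for all $o$ and all $r\ge1$. Then $\mathbf G$ is trapping. If $L$ satisfies (8) and $M\in\mathscr P$ is local, the solution satisfies*

$$\|K\|\le b\exp\{c(1+b\mu)\,b/a\},\tag{13}$$

*where $c$ depends only on $v$ and $\Delta$. For $\mathbf C=\mathbf G=\mathbb Z^2$ and $M=I$ there are data, with $b/a$ arbitrarily large, for which $\|K\|\ge b\exp(c'b/a)$, where $c'>0$ is absolute.*

PROOF. A solution exists by Theorem 2(i). Let $\lambda$ and $\varphi$ be as in the proof of Lemma 1, scaled so that $\max|\varphi|=\varphi(o)=1$. Put $l=2/\varepsilon_0$ and $R=le^H$, with $H\ge1$ to be chosen. Writing $r=d(o,\gamma)$, define

$$f(\gamma)=\max\{0,\,1-H^{-1}\log(1+r/l)\},\qquad g(\gamma)=e^{-r/R}/(l+r).$$

Then $f(o)=1$, and $f$ vanishes outside $B(o,R)$. The function $g$ is $\varepsilon_0$-slow, because $1/R+1/l\le\varepsilon_0$. Summing over the shells $2^jl\le l+r<2^{j+1}l$ gives

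$$\sum_\gamma g(\gamma)^2\le4v\sum_{j\ge0}\exp\{-2(2^j-1)e^{-H}\}\le c_0vH,$$

where $c_0$ is absolute.

If $f$ changes along an edge whose nearer end is at distance $r$ from $o$, then $r<R$ and

$$\{f(\alpha)-f(\beta)\}^2\le H^{-2}(l+r)^{-2}\le e^3H^{-2}g(\alpha)g(\beta).$$

Combining (2), (5), the bound $|T(\alpha,\beta)|\le(t_\alpha t_\beta)^{1/2}$ and (9), we obtain

$$\frac1b\le\lambda vR^2+\frac{e^3\Delta}{2H^2}\sum_\gamma t_\gamma g(\gamma)^2\le\lambda vR^2+\frac{c_1\theta}{H},$$

where $c_1\ge1$ depends only on $v$ and $\Delta$. Take $H=2c_1b\theta$. Then $\lambda^{-1}\le2bvl^2e^{2H}$ for every finite principal submatrix of $T$. Since $l^2=8\Delta b/a$, Lemma 3 gives $K\in\mathscr P$ and (13). Theorem 1 now shows that $\mathbf G$ is trapping.

For the lower bound, let $T$ be the Laplacian of $\mathbb Z^2$ plus $sI$, where $0<s\le\frac12$, and take $L=T^{-1}$. The solution is $K=L$, which has norm $1/s$. In (8) we may take $a=1/9$ and

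$$b=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{du_1\,du_2}{s+4-2\cos u_1-2\cos u_2}\sim\frac{\log(1/s)}{4\pi}\qquad(s\downarrow0).$$

Letting $s\downarrow0$ completes the proof. □

Thus, for covariance selection in the plane, nonstationary data satisfying (8) are no worse than stationary data, apart from the constant in the exponent.
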